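# Variable-length codes for unifilar channels with feedback: how late the straight-line exponent can set in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anastasopoulos and Wu bounded the variable-length feedback reliability of a unifilar channel by a line $C_1(1-R/C)$, using a drift analysis over an unspecified number of steps. We determine, up to a constant factor in the exponent, how long codes may have to be before this line describes them. We consider strongly connected unifilar channels with at most $n$ states, a known initial state, output probabilities at least $q$, and capacity bounded away from zero. For every $q\le 1/50$ and all large $n$, we construct such a channel, with two inputs and eight outputs, on which codes exceed the line by any prescribed factor at all expected lengths from $q^{-n}$ to $q^{-cn^2}$. On a second channel, all codes of these lengths fall short of the line by that factor. Both statements hold at all rates up to a prescribed fraction of capacity, and $c>0$ depends only on the factor and the fraction. Conversely, on every channel of the class the best exponent is close to the line beyond length $q^{-(4+o(1))n^2}$. If the state update ignores the input, so that the receiver knows the state, length $q^{-(4+o(1))n}$ suffices.

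## I. Introduction

An error exponent is a limit, and it is informative only at lengths where that limit has been approached. For channels with memory, those lengths depend on the size of the memory.

For discrete memoryless channels (DMCs) with noiseless feedback, Burnashev [3] showed that the reliability function of variable-length codes is $C_1(1-R/C)$. Here $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [4] attained this line with a two-phase scheme, and Berlin et al. [5] gave a two-phase converse. Finite-length behavior is now understood to second order [6].

For channels with memory, Como, Yüksel and Tatikonda [7] obtained a straight line when both terminals observe the state. In a unifilar channel the transmitter can compute the state, but in general the receiver cannot. The feedback capacity of these channels was found in [8]. Anastasopoulos and Wu [1] proved a straight-line upper bound for them and related $C_1$ to a Markov decision process (MDP) on pairs of states. Their companion paper [2] conjectures achievability, and [9] gives multi-letter upper bounds for more general states. The method of [1] follows the message entropy and its logarithm over $N(\epsilon)$ steps at a time. This number enters the remainder of their bound and is not estimated.

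Here we ask how small that remainder can be made. We consider strongly connected unifilar channels with $n$ states, a known initial state, output probabilities at least $q$ and positive capacity.

Our main result, Theorem 2, is a pair of examples for every $q\le1/50$ and large $n$. In the first, $C_1$ is as small as we please. Yet codes achieve the exponent $\frac17(1-R/C)$, at rates bounded away from capacity, for all lengths from $q^{-n}$ to $q^{-cn^2}$. No improvement in the method of proof can therefore make the remainder small at these lengths. In the second example $C_1\ge\frac17$, and all codes of these lengths have an exponent as small as we please. Theorem 1 shows that the order $n^2$ is the worst possible when capacity is bounded away from zero. It gives an explicit two-sided estimate, which also shows that the line is eventually attained.

An arbitrary MDP with $n^2$ states can easily be this slow. The difficulty is that the pair process consists of two copies of one $n$-state machine, neither of which sees the other. We place the copies on a ring and store a slow variable in their relative position. The ring recalls Černý's automata, in which merging two states can take quadratically many letters. Gusev [10] showed that under random letters a pair in those automata merges in cubic expected time, and gave other automata whose synchronization time is exponential in $n$. Our construction uses the dependence of the output law on the state to build a barrier of order $n$ levels, each of which costs a factor exponential in $n$.

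Section II gives the model. Section III finds a length at which the line is always accurate. Section IV constructs the two channels and evaluates $C_1$ for them, and Section V states the main result. Section VI concludes, and the proofs are in the appendices.

## II. Channel model and preliminaries

The input, output and state alphabets are finite, and $|\mathcal S|=n$. In state $s$, input $x$ produces output $y$ with probability $Q(y|x,s)$, and the next state is $g(s,x,y)$. We assume throughout that:

- $Q(y|x,s)\ge q$ for all $y,x,s$, where $0<q\le1/2$;
- the graph with edges $s\to g(s,x,y)$ is strongly connected;
- both terminals know the initial state $s_1$;
- the feedback capacity $C$ is positive.

Logarithms are natural, and $\lambda=\log(1/q)$. Thus $C\le\log|\mathcal Y|\le\lambda$.

A code has a uniform message $W\in\{1,\dots,M\}$, with $M\ge2$, and may use common randomness. The input $X_i$ is a function of $W$, $Y^{i-1}$ and this randomness. Let $\mathcal F_i$ be generated by $Y^i$ and the common randomness. The receiver decodes at an $(\mathcal F_i)$-stopping time $T$, with error probability $P_e$. We extend the encoder arbitrarily beyond $T$. The best exponent at length $t$ is
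$$E_t(R)=\frac1t\sup\Big\{\log\frac1{P_e}:\ M\ge e^{Rt},\ \mathbb E T\le t\Big\}.$$

The *pair process* is the finite MDP of [1, Sec. IV-A]. Its state is $v=(s,s')$ and its action is $(x,x')$. The first copy generates an output $y\sim Q(\cdot|x,s)$, and the pair moves to $(g(s,x,y),g(s',x',y))$. The reward is
$$r=D\big(Q(\cdot|x,s)\,\|\,Q(\cdot|x',s')\big)\in[0,\lambda].$$
Let $V_N(v)$ be the largest expected total reward in $N$ steps from $v$. Let $\Lambda$ denote the accumulated log-likelihood ratio of the first copy against the second. Then $\Lambda$ minus the accumulated reward is a martingale with increments at most $2\lambda$ in absolute value.

Let $\mathcal A$ be the set of pairs reachable from the diagonal $\{(s,s)\}$. The states of any two messages always form a pair in $\mathcal A$.

**Lemma 1.** *The transition graph of the pair process on $\mathcal A$ is strongly connected.*

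*Proof:* See Appendix A.

Hence the optimal average reward is the same from all $v\in\mathcal A$. We call it $C_1$. This is the constant defined in [1, Lemma 3]: convexity of divergence gives one inequality, and encoding all but one of the messages alike gives the other.

Let $\Delta$ be the diameter of the graph in Lemma 1. Always $\Delta<n^2$. If $g$ does not depend on $x$, then $\mathcal A$ is the diagonal and $\Delta<n$.

A *strategy* $\sigma$ of length $N$ chooses each input as a function of the earlier outputs. Write $P_s^\sigma$ for its output law from state $s$. Let $I_N(s)$ be the capacity of the DMC $\sigma\mapsto P_s^\sigma$, which is the maximal directed information from $s$. Let $\bar I_N$ be the capacity of the DMC $(s,\sigma)\mapsto P_s^\sigma$. We use the following result for strongly connected unifilar channels with known initial state [8, Theorem 3 and eq. (21)]:
$$C=\lim_{N\to\infty}\frac1N\max_s I_N(s).\tag{1}$$

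## III. Error-exponent bounds at finite length

We first quantify the two multi-step drifts of [1]. Part (a) is an instance of the known bound on the bias of an MDP in terms of its hitting times [13]. Part (b) uses the steering argument of [8, Lemma 2].

**Lemma 2.**

*(a) There is a function $h$ on $\mathcal A$ with $\max h-\min h\le\lambda\Delta q^{-\Delta}$ such that*
$$\sum_{i=1}^k(r_i-C_1)+h(v_{k+1})$$
*is a supermartingale under every policy and a martingale under some policy.*

*(b) With $\Delta_0=\min(\Delta,n)$, for every $N$,*
$$NC\le\bar I_N\le NC+\lambda\Delta_0q^{-\Delta_0}+2\log n.$$

*Proof:* See Appendix B.

Combining these estimates with the two-phase arguments of [4] and [5] gives the following.

**Theorem 1.** *There is a constant $\kappa$, depending only on $q$, such that for every channel of Section II, every $t\ge2$ and every $0<R<C$,*
$$\Big|E_t(R)-C_1\Big(1-\frac RC\Big)\Big|\le\frac{\kappa\,n^3q^{-\Delta}}{C\,t^{1/4}}.$$

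*Proof:* See Appendix C.

Fix $q$, an accuracy and a positive lower bound on $C$. The line is then accurate beyond length $q^{-(4+o(1))n^2}$. If $g$ does not depend on $x$, it is accurate beyond length $q^{-(4+o(1))n}$.

## IV. Evaluation of $C_1$ for two ring channels

Fix $q\le1/50$ and $0<\eta\le1/10$, and put
$$\rho=q^{1/3},\qquad\gamma=\eta\log(1/\rho).$$
Let $m$ be a large even integer. In this section and in Appendices D–G, asymptotic notation refers to $m\to\infty$ with $q$ and $\eta$ fixed.

### A. The channels

The state has a *position* $u\in\mathbb Z_L$, where $L=24m$ for channel I and $L=25m$ for channel II. Each of the positions $1,\dots,m$ has an armed and an unarmed version, so there are $L+m\le26m$ states. The initial position is $0$, and the input is $x\in\{0,1\}$.

The output consists of three conditionally independent bits.

- The *pattern bit* equals $1$ with probability $p(u)=\rho^{1-\eta\beta(u)}$, where $\beta(u)\in\{-1,0,1\}$ is given below.
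- The *marker bit* equals $1$ with probability $a(u)$. Here $a(u)=1/3$ if $(u\bmod m)<m/2$, and $a(u)=2/3$ otherwise.
- The *data bit* is $x$ passed through a binary symmetric channel (BSC) with crossover probability $\frac12-\eta$.

The position normally advances by one at each step. On leaving position $0$, the state becomes armed if the pattern bit is $0$. It stays armed while the pattern bit is $1$. At the armed position $m$, a pattern bit $1$ causes a *jump* to position $m+2+x$ instead of $m+1$. Thus a jump occurs exactly when the pattern bits read at positions $0,\dots,m$ form the word $01^m$.

We have $p(u)<1/2$, and every output has probability at least $\frac2{15}q^{11/30}\ge q$. The state graph is strongly connected and aperiodic. Whatever the inputs and outputs, the state returns to position $0$ within $L$ steps.

In both channels,
$$\beta=-1\ \text{ on }\Big(3m,\frac{L+m}2\Big],\qquad \beta=+1\ \text{ on }\Big(\frac{L+m}2,L-m\Big].$$
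Table I gives the remaining values and a parameter $j_0$.

**Table I. The two ring channels**

| Channel | $L$ | $\beta$ on $(-m,3m]$ | $j_0$ |
|---|---|---|---|
| I | $24m$ | $0$ on $(-m,m]$; $-1$ on $(m,2m]$; $+1$ on $(2m,3m]$ | $3m/2$ |
| II | $25m$ | $-1$ on $(-m,m/2]$; $+1$ on $(m/2,3m]$ | $0$ |

Put $\psi(j)=\sum_{i=1}^m\beta(j+i)$. Then $\psi(0)=0$ and $|\psi|\le m$. Counting signs gives
$$\psi(j_0+i)=2i\qquad\text{for }|i|\le m/2,\tag{2}$$
$$\psi(L/2+i)=\operatorname{sgn}(i)\min(2|i|,m)\qquad\text{for }|i|\le L/2-3m.\tag{3}$$
In channel I we also have $\psi\le0$ on $[0,j_0]$.

### B. Motion of the offset

If the two copies have positions $u$ and $u'$, their *offset* is $J=u-u'\in\mathbb Z_L$. It changes only at jumps. An *epoch* starts just after a jump of either copy and ends with the next jump. When the copies start in the same state, we also count the initial stretch as an epoch.

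During an epoch with offset $0$, the copies are in the same state and jump together. For other offsets the law of the next jump is as follows.

**Lemma 3.** *Under every policy and from every pair, the expected time to the next jump is at most $\bar\tau=3L\rho^{-m}$. An epoch with offset $j\ne0$ ends with a jump of exactly one copy. Given the past at its start, let $p_+$ and $p_-$ be the probabilities that the offset then increases or decreases, in either case by $1$ or $2$. Then*
$$\big|\log(p_-/p_+)-\gamma\psi(j)\big|\le1.\tag{4}$$

*Proof:* See Appendix D.

By (2)–(4), the offset is pulled toward $j_0$ and toward $L/2$, and the inputs cannot cancel this pull. The trap at $L/2$ is much deeper and determines $C_1$. The trap at $j_0$ determines what happens at the lengths of interest.

In the *splitting policy*, the second copy always sends $0$, and the first sends $1$ if and only if $J=0$. Under this policy offset $0$ is followed by offset $1$, and all other offsets change by $\pm1$.

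**Lemma 4.**

*(a) Suppose an epoch starts with offset $j_0$. Under every policy, the probability that the offset moves farther than $\eta m$ from $j_0$ within $K$ steps is at most $Kq^{\eta^3m^2/12}e^{O(m)}$.*

*(b) Uniformly over policies and initial pairs, the expected long-run fraction of steps with $J\ne0$ and $|J-L/2|>\eta m$ is $e^{-\Omega(m^2)}$. Under the splitting policy, the same holds for the steps with $J=0$.*

*(c) In channel I, under the splitting policy from a common state, the offset reaches $j_0$ in expected time at most $q^{-0.9m}$.*

*Proof:* See Appendix E.

### C. Rewards

Call a step *quiet* if $J$ is within $\eta m$ of a multiple of $m$. Call it *loud* if $J$ is within $\eta m$ of an odd multiple of $m/2$. In channel I the shallow trap is loud and the deep trap is quiet. In channel II the roles are reversed.

**Lemma 5.** *Every reward is at most $1$. Along any trajectory of $K$ steps:*

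*(a) the quiet steps collect a total reward of at most $4\eta K+L$;*

*(b) if all but $Z$ steps are loud, the total reward is at least $K/6-m(1+Z)$.*

*Consequently, for large $m$, channel I has $C_1\le5\eta$ and channel II has $C_1\ge1/7$.*

*Proof:* See Appendix F.

The bound for channel I holds from every initial pair. It therefore also covers the relaxed constant of [1, Sec. IV-A], which maximizes over all pairs.

## V. Lower bounds on the length at which the line applies

We can now state the main result.

**Theorem 2.** *For every $0<\epsilon\le1/20$ there is $c>0$ with the following property. For every $q\le1/50$ and all sufficiently large $n$, there are two channels as in Section II, each with at most $n$ states, two inputs, eight outputs and $C\ge c$, such that for all*
$$q^{-n}\le t\le q^{-cn^2}$$
*the following hold.*

*(a) The first channel has $C_1\le\epsilon$, but*
$$E_t(R)\ge\frac17\Big(1-\frac RC\Big)\qquad\text{for }0<R\le(1-\epsilon)C.$$

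*(b) The second channel has $C_1\ge1/7$, but $E_t(R)\le\epsilon$ for every $R>0$.*

*Proof:* See Appendix G.

Together with Theorem 1, this shows that the worst-case length at which the line becomes accurate to within $\epsilon$ is $q^{-\Theta(n^2)}$, among channels with $C\ge c$. The constants in the exponent do not depend on $q$.

The construction also separates the two drift regimes of [1]. Their $N$-step entropy drift follows from
$$\bar I_N\le N(C+\epsilon).\tag{5}$$
The last step in their proof of the logarithmic drift requires
$$\max_{v\in\mathcal A}V_N(v)\le N(C_1+\epsilon).\tag{6}$$

**Corollary 1.** *On every channel of Section II, (5) holds for $N\ge(\lambda nq^{-n}+2\log n)/\epsilon$, and (6) holds for $N\ge\lambda n^2q^{-n^2}/\epsilon$. On the channel of Theorem 2(a), (6) fails for every $N\le q^{-cn^2}$.*

*Proof:* See Appendix G.

## VI. Conclusions

For strongly connected unifilar channels with a positive kernel, positive capacity and a known initial state, the line of [1] is the correct limit. It can nevertheless be wrong by an arbitrary factor, in either direction, up to lengths exponential in the square of the number of states. This cannot happen when the state update ignores the input and capacity is bounded away from zero. The slow convergence comes from the hypothesis-testing regime, since the entropy drift needs a step only exponential in $n$.

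We have not optimized the constants. The exact coefficient of $n^2\log(1/q)$ in the logarithm of the worst-case length remains open.

## Appendix A. Proof of Lemma 1

We use a maximal-set argument familiar from the road coloring problem [11]. Call two states *apart* if the diagonal cannot be reached from their pair. Such states are distinct. Their successors under a common output and arbitrary inputs are again apart.

Suppose that $(s,s')\in\mathcal A$ is apart, and let $\{a_1,\dots,a_k\}$ be a largest set of pairwise apart states. Since the state graph is strongly connected, $(s,s')$ is reachable from $(a_1,a_1)$ along some output word. Move $a_2,\dots,a_k$ along this word with arbitrary inputs, obtaining $a_2',\dots,a_k'$. Then $s,s',a_2',\dots,a_k'$ are $k+1$ pairwise apart states, a contradiction.

So every pair in $\mathcal A$ leads to the diagonal. Any two diagonal pairs are joined by using equal inputs, and the lemma follows. ∎

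## Appendix B. Proof of Lemma 2

To *steer* a pair to a target in $\mathcal A$, use the inputs of a shortest path, and restart whenever the output deviates from that path. Each trial lasts at most $\Delta$ steps and succeeds with probability at least $q^\Delta$. The expected time is thus at most $\Delta q^{-\Delta}$, whichever state is actually generating the outputs. In the same way, a single state can be steered to any other in expected time at most $\Delta_0q^{-\Delta_0}$.

*(a)* A finite communicating MDP has a solution of the optimality equation
$$C_1+h(v)=\max_{x,x'}\{r+\mathbb Eh(v_{\rm next})\}$$
[12, Ch. 9]. This gives the supermartingale and martingale statements. Steering from $v$ to $v'$ and using optional stopping gives $h(v)\ge h(v')-C_1\Delta q^{-\Delta}$. Finally, $C_1\le\lambda$.

*(b)* By the chain rule, $\bar I_N$ is subadditive and
$$\max_sI_N(s)\le\bar I_N\le\max_sI_N(s)+\log n.$$
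Hence $\bar I_N\ge NC$ by (1) and Fekete's lemma.

From any state we can steer to the best state and then run its optimal random strategy. The steering time is determined by the outputs and is independent of that strategy. Each lost step costs at most $\lambda$ nats. Writing $\mu_N=\min_sI_N(s)-\log n$, we obtain
$$\mu_N\ge\bar I_N-\lambda\Delta_0q^{-\Delta_0}-2\log n.\tag{7}$$
It remains to show that $\mu_N\le NC$.

Consider a random code with $b$ blocks of length $N$. For each message, block and state $s$, draw an independent strategy from a distribution attaining $I_N(s)$. Let $P_s$ be the resulting average output law. In each block, a message uses the strategy $\sigma$ assigned to its current state $s$ and receives the score
$$\xi=\log\frac{P_s^\sigma(Y^N)}{\sum_aP_a(Y^N)},\qquad|\xi|\le N\lambda+\log n.$$

For the true message, Jensen's inequality gives $\mathbb E[\xi\mid\text{past}]\ge I_N(s)-\log n\ge\mu_N$. For any other message, $\mathbb Ee^\xi\le1$ given all outputs and its earlier strategies. Decode to the largest total score. For $\theta<b\mu_N$, the inequalities of Markov and Azuma bound the error probability of each message by
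$$Me^{-\theta}+\exp\Big(-\frac{(b\mu_N-\theta)^2}{8b(N\lambda+\log n)^2}\Big).\tag{8}$$
Thus all rates below $\mu_N/N$ are achievable, and $\mu_N\le NC$. ∎

## Appendix C. Proof of Theorem 1

Put $B=n^3q^{-\Delta}$. Implied constants in this appendix depend only on $q$.

**Upper bound.** We combine the stopping time of [5] with the average log-odds used in [14]. Take a code with $M\ge e^{Rt}$ and $\mathbb ET\le t$. We may assume $P_e\le1/t$, since otherwise its exponent is at most $(\log t)/t$.

Let $\pi_i$ be the posterior of $W$ and $H_i$ its entropy, and put $e_i=1-\max_w\pi_i(w)$. Let $\tau$ be the first time at which $e_i\le1/t$ or $i=T$. Then $e_\tau\le1/t+e_T$ and $\mathbb Ee_T\le P_e$. Fano's inequality gives
$$\mathbb EH_\tau\le\log2+(2/t)\log M.$$

Given $\mathcal F_i$, each message determines a state and a strategy, so $\mathbb E[H_i-H_{i+N}\mid\mathcal F_i]\le\bar I_N$. Also, $(H_i)$ is a bounded supermartingale. Rounding $\tau$ up to a multiple of $N$ therefore gives
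$$\log M-\mathbb EH_\tau\le\bar I_N(\mathbb E\tau/N+1).$$
With $N=\lceil\sqrt t\rceil$, Lemma 2(b) yields
$$C\,\mathbb E\tau\ge Rt-O(B\sqrt t).\tag{9}$$

Next let $U_i=\log\frac{\pi_i(W)}{1-\pi_i(W)}$. By Jensen's inequality, $U_T-U_\tau$ is at most the average of the log-likelihood ratios of $W$ against $w'\ne W$ over $(\tau,T]$, with weights $\pi_\tau(w')/(1-\pi_\tau(W))$. Lemma 2(a) and optional stopping give
$$\mathbb E[U_T-U_\tau]\le C_1\mathbb E[T-\tau]+\lambda B.$$

We have $\mathbb E[U_i\mid\mathcal F_i]=\Phi_i-H_i$, where
$$\Phi_i=\sum_w\pi_i(w)\log\frac1{1-\pi_i(w)}.$$
One output multiplies the posterior of any set by at least $q$. Hence $e_\tau\ge q/t$ and $\Phi_\tau\le\log(t/q)$. Also $\Phi_T\ge f(e_T)$, where $f(e)=(1-e)\log(1/e)$ is convex and decreasing. Therefore
$$\mathbb E\Phi_T\ge f(P_e)\ge\log(1/P_e)-1.$$
Since $\mathbb EH_T\le\mathbb EH_\tau$, these estimates give
$$\log(1/P_e)\le C_1(t-\mathbb E\tau)+\lambda B+\log(t/q)+1.$$
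Substituting (9) proves the upper bound.

**Lower bound.** Put $z=Bt^{3/4}$, $N=\lceil t^{1/4}\rceil$ and $M=\lceil e^{Rt}\rceil$. Since $E_t(R)\ge0$, we may assume
$$t(1-R/C)>\kappa z/(\lambda C).\tag{10}$$
In particular $t^{1/4}>\kappa/\lambda^2$, so $t$ is large when $\kappa$ is.

Let $t_1$ be the least multiple of $N$ above $(Rt+\kappa_1z)/C$, where $\kappa_1$ is a large constant chosen before $\kappa$. Let $\ell=\lfloor t-t_1-3B\rfloor$. Then $\ell=t(1-R/C)-O(z/C)$, and $\ell>0$ by (10).

The code works in rounds. Each round starts with all messages in one common state.

1. Use a fresh random code from Appendix B for $t_1$ steps, and form a tentative decision.
2. Merge the states of all messages. To do so, repeatedly steer two occupied states to the diagonal, with messages in the same state always using the same input. Both terminals can follow this procedure, and its expected duration is at most $n\Delta q^{-\Delta}\le B$.
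3. Run the martingale policy of Lemma 2(a) for $\ell$ steps. The tentative message plays the first copy, and all others play the second. Accept if $\Lambda\ge\ell C_1-z$.
4. After a rejection, merge again and start a new round.

By (7), $(t_1/N)\mu_N\ge t_1C-O(z)\ge Rt+2z$. Taking $\theta=Rt+z$ in (8), the tentative decision is wrong with probability $e^{-\Omega(t^{1/4})}$.

If it is right, then $\Lambda_k-kC_1+h(v_{k+1})$ is a martingale with increments $O(B)$. By Azuma's inequality, it is rejected with probability $e^{-\Omega(\sqrt t)}$. So each round is rejected with conditional probability at most $1/t$, and
$$\mathbb ET\le\frac{t-B}{1-1/t}\le t.$$

By change of measure, a wrong decision is accepted with probability at most $e^{z-\ell C_1}$. Summing over rounds gives $P_e\le2e^{z-\ell C_1}$, which proves the lower bound. ∎

## Appendix D. Proof of Lemma 3

A copy begins an *attempt* whenever it is at position $0$. The attempt succeeds if the next $m+1$ pattern bits are $01^m$.

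Two distinct occurrences of this word cannot overlap. Hence no copy jumps during a successful attempt before its last letter. For the same reason, an epoch that starts after a jump can be ended only by an attempt begun within it.

Suppose the first copy is at position $u$ when an attempt begins. Along the word $01^m$, it visits $u,u+1,\dots,u+m$, whatever the inputs. Given the past, the attempt therefore succeeds with probability
$$\alpha(u)=(1-p(u))\prod_{i=1}^mp(u+i)=(1-p(u))\,\rho^me^{\gamma\psi(u)}.$$
Here $u=0$ for an attempt of the first copy, and $u=j$ for an attempt of the second.

Until a jump occurs, the first copy begins an attempt every $L$ steps. Since $\alpha(0)\ge\rho^m/2$, the expected time to a jump is at most $\bar\tau$.

Now let $j\ne0$. The copies begin their attempts at different times, so only one of them jumps. Let $N_+$ and $N_-$ be the numbers of attempts they begin during the epoch. Summing over starting times gives
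$$p_+=\alpha(0)\,\mathbb EN_+,\qquad p_-=\alpha(j)\,\mathbb EN_-.$$
The attempts alternate, so $|N_+-N_-|\le1$. Since $p_++p_-=1$ and $\alpha\le2^{-m}\le1/8$, we have $\mathbb EN_++\mathbb EN_-\ge8$. Thus $\mathbb EN_-/\mathbb EN_+\in[7/9,9/7]$.

Also $(1-p(j))/(1-p(0))\in[1/2,2]$. As $18/7<e$ and $\psi(0)=0$, inequality (4) follows. ∎

## Appendix E. Proof of Lemma 4

Fix a center, either $j_0$ or $L/2$. Let $d_k$ be the circular distance of the offset from this center in epoch $k$, and put
$$\nu(d)=\mathbb E\,\#\{0\le k<K:d_k=d\}.$$
For nonzero offsets at distance $d$, let $\omega(d)$ be an upper bound on the conditional probability of moving away from the center. Let $\iota(d)$ be a lower bound on that of moving toward it.

Take $4\le d<L/2$ such that offset $0$ is not at distance $d-2$, $d-1$ or $d$. Consider the cut between distances below $d$ and distances at least $d$. Every inward move from $d$ crosses it. An outward crossing must start at $d-1$ or $d-2$. Crossings alternate in direction, so taking expectations gives
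$$\iota(d)\nu(d)\le\omega(d-1)\nu(d-1)+\omega(d-2)\nu(d-2)+\mathbb P(d_0\ge d).\tag{11}$$

Suppose the last term is absent and $\omega\le\delta\le1/4$ on an interval of distances. There we may take $\iota\ge1/2$, and (11) gives
$$\nu(d)\le4\delta\max\{\nu(d-1),\nu(d-2)\}.\tag{12}$$
So the maximum of two consecutive values of $\nu$ is multiplied by at most $4\delta$ over every two levels.

*(a)* Take the center $j_0$, so that $d_0=0$. By (2) and (4), we may use $\delta=e^{1-\gamma\eta m}$ for $\eta m/2\le d\le m/2$. Start from $\nu\le K$ and apply (12) between $\eta m/2$ and $\eta m$. For the first two integers $d>\eta m$, we obtain
$$\nu(d)\le K\exp\big(-\gamma\eta^2m^2/4+O(m)\big)=Kq^{\eta^3m^2/12}e^{O(m)}.$$
An escape must visit one of these two distances. The first $K$ steps lie within the first $K$ epochs, so (a) follows.

*(b)* Take the center $L/2$, so that offset $0$ is at distance $L/2$. Discard the time before the first epoch, which has mean at most $\bar\tau$. Let
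$$\bar\nu(d)=\limsup_{K\to\infty}\ \sup\ \nu(d)/K,$$
where the supremum is over policies and initial pairs. Then $\bar\nu\le1$, and $\bar\nu$ satisfies (11) without its last term.

By (3) and the calculation in (a),
$$\bar\nu(d)\le\exp\big(-\gamma\eta^2m^2/4+O(m)\big)\qquad\text{for }\eta m<d\le L/2-3m.$$

On $m/2\le d\le L/2-3m$ we may use the smaller value $\delta=e^{1-\gamma m}$. This interval has length at least $8.5m$. At its last two points, therefore,
$$\bar\nu(d)\le\exp\big(-4.25\gamma m^2+O(m)\big).$$

On the remaining levels below $L/2$, of which there are fewer than $3m$, use $\omega\le1$ and $\iota\ge(1+e^{1+\gamma m})^{-1}$. Each level increases the bound by a factor of at most $2(1+e^{1+\gamma m})$. Throughout this range,
$$\bar\nu(d)\le\exp\big(-1.25\gamma m^2+O(m)\big).$$

Each epoch has conditional mean length at most $\bar\tau=e^{O(m)}$. Multiplying by $\bar\tau$ and summing over $\eta m<d<L/2$ proves the first claim.

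Under the splitting policy, every epoch at offset $0$ is followed by one at offset $1$. Hence $\nu(L/2)\le\nu(L/2-1)+1$, which proves the second claim.

*(c)* Until it reaches $j_0$, the offset stays in $[0,j_0)$. From $0$ it moves up surely. Elsewhere in this range $\psi\le0$, so (4) gives $p_+\ge1/(1+e)>1/4$.

Thus $j_0$ is reached within the next $3m/2$ epochs with conditional probability at least $8^{-m}$. The expected time is at most $\frac{3m}2\,8^m\bar\tau$. Since $8\le q^{-0.54}$ and $\bar\tau=3Lq^{-m/3}$, this is at most $q^{-0.9m}$ for large $m$. ∎

## Appendix F. Proof of Lemma 5

The reward is the sum of the divergences of the three output bits.

For two pattern probabilities $p'\le p\le1/2$, the divergence in either direction is at most
$$(p-p')\log\frac{p(1-p')}{p'(1-p)}\le2p\log\frac p{p'}\le4\eta\rho^{0.9}\log\frac1\rho\le2\eta.$$
The data bit contributes at most $2\eta\log\frac{1+2\eta}{1-2\eta}\le\eta$. The marker bit contributes $\frac13\log2\in(0.231,0.232)$ if $a(u)\ne a(u')$, and zero otherwise. In particular, every reward is at most $1$.

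*(a)* In a quiet step, $a(u)\ne a(u')$ requires $u$ to be within $\eta m+1$ of a multiple of $m/2$. There are at most $L(4\eta+6/m)$ such positions. Each is visited at most $K/(L-2)+1$ times. For large $m$, the marker therefore contributes at most $\eta K+L$. The other two bits contribute at most $3\eta K$.

*(b)* Divide time into stretches of $m$ steps. The jumps of each copy are at least $L-2\ge23m$ steps apart. Hence at least $\frac{21K}{23m}-3-Z$ stretches are entirely loud and contain no jump.

In such a stretch, the marker laws differ in $2\operatorname{dist}(J,m\mathbb Z)\ge0.8m$ steps. Since $\frac{21}{23}\cdot0.8\cdot0.231>\frac16$, part (b) follows.

Finally, apply Lemma 4(b). In channel I, offset $0$ and the offsets within $\eta m$ of $L/2=12m$ are quiet, so $C_1\le4\eta+o(1)$. In channel II, the offsets within $\eta m$ of $L/2=25m/2$ are loud. The splitting policy then gives $C_1\ge\frac16-me^{-\Omega(m^2)}$. ∎

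## Appendix G. Proofs of Theorem 2 and Corollary 1

Set $\eta=\epsilon/100$ and $c=\eta^3/(15\cdot27^2)$. Let $m$ be the largest even integer not exceeding $n/26$. For large $n$, the lengths in the theorem satisfy
$$q^{-m}\le t\le q^{-\eta^3m^2/15}.\tag{13}$$
All $o(\cdot)$ terms below are uniform in these $t$ and in the stated rates. Lemma 5 gives the claims about $C_1$.

Let $C_0$ be the capacity of the data BSC. By Pinsker's inequality, $C_0\ge2\eta^2\ge c$. The data bit is available in every state, so $C\ge C_0$.

Now reveal to the receiver the input at each visit to position $m$. This adds at most one bit per lap and lets the receiver compute the state. The pattern and marker bits then carry no further information. Hence
$$C_0\le C\le C_0+\frac{\log2}{L-2}.\tag{14}$$

**Part (a).** Use channel I, with $M=\lceil e^{Rt}\rceil$ and
$$t_1=\Big\lceil\Big(\frac RC+\frac\epsilon{100}\Big)t\Big\rceil,\qquad\ell=\Big\lfloor\Big(1-\frac RC-\frac\epsilon{50}\Big)t\Big\rfloor.$$

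For the first $t_1$ steps, send a BSC block code over the data bit, pausing to send $0$ at position $m$. All messages then remain in one common state, known to the receiver. The pauses take a fraction $O(1/m)$ of the time. By (14), the code rate is below $C_0$ by a fixed margin. The tentative decision is therefore wrong with probability $o(1)$.

For the next $\ell$ steps, use the splitting policy. The tentative message plays the first copy, and all others play the second. Accept if $\Lambda\ge0.16\ell$. By change of measure, a wrong decision is accepted with probability at most $e^{-0.16\ell}$.

Suppose the tentative decision is right. By Lemma 4(c), Markov's inequality and (13), the offset reaches $j_0$ within $q^{-0.95m}=o(\ell/m)$ steps with probability $1-o(1)$. By Lemma 4(a) and (13), all remaining steps are loud with probability $1-o(1)$. Lemma 5(b) then gives
$$\text{total reward}\ \ge\ \ell/6-o(\ell)\qquad\text{with probability }1-o(1).\tag{15}$$
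By Azuma's inequality, the same bound holds for $\Lambda$. Overall, a rejection has probability $o(1)$.

After a rejection, resend the message with a BSC block code of length $O(t)$ and maximal error probability at most $e^{-t}$, and stop. Such a code exists by the random coding bound. Its decoder uses only the data bits and does not need the state.

The complete code has
$$\mathbb ET\le t_1+\ell+o(t)\le t,\qquad P_e\le e^{-0.16\ell}+e^{-t}.$$
Since $1-R/C\ge\epsilon$, we have $\ell\ge0.98(1-R/C)t-1$. As $0.16\cdot0.98>1/7$, part (a) follows.

**Part (b).** Use channel II, and put $K=\lceil8t\rceil$. The offset starts at $j_0=0$. By Lemma 4(a) and (13), under every policy all $K$ steps are quiet with probability $1-o(1)$. Lemma 5(a) gives
$$V_K(s_1,s_1)\le4\eta K+L+o(K)\le5\eta K.$$

Take any code with $\mathbb ET\le t$. We may assume $P_e\le1/16$. More than three quarters of the messages, and hence at least two, have conditional error probability at most $4P_e$. One of these, $w$, has $\mathbb E[T\mid W=w]\le2t$. Let $w'$ be another of them.

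The event that the receiver decodes $w$ by time $K$ has probability at least $1/2$ under $w$, and at most $4P_e$ under $w'$. The divergence between the two laws on $\mathcal F_K$ is at most $V_K(s_1,s_1)$. Data processing gives
$$\frac12\log\frac1{4P_e}-\log2\le5\eta K.$$
Thus $\log(1/P_e)\le10\eta K+\log16\le\epsilon t$, which proves (b). ∎

**Proof of Corollary 1.** The two sufficient conditions follow from Lemma 2.

For channel I, the argument giving (15) shows that $V_K(s_1,s_1)\ge K/7$ for every integer $K\in[q^{-n},q^{-cn^2}]$. Suppose that (6) holds for some $N\le q^{-cn^2}$. Applying it block by block gives $V_K(s_1,s_1)\le K(C_1+\epsilon)$ for every multiple $K$ of $N$.

For large $n$, one such multiple lies in the above interval. Then $1/7\le C_1+\epsilon\le1/10$, a contradiction. ∎
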